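# OPTIMAL ELIGIBILITY TRACES: THE EXACT ASYMPTOTIC BIAS-VARIANCE TRADEOFF IN LINEAR POLICY EVALUATION WITH HIDDEN STATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider policy evaluation from one stationary trajectory of a finite Markov chain, with linear features that need not represent the cost-to-go exactly. We study mean squared error bounds of the form $b\epsilon^2+v\nu^2/N$, where $\epsilon$ is the best approximation error, $\nu$ is the noise level, and $N$ is the trajectory length. The bounds must hold asymptotically, uniformly in the costs, for each finite refinement of the observed state. For every ergodic chain and full-rank feature matrix, we determine the closure of the set of pairs $(b,v)$ attainable by arbitrary estimators. The optimum is attained (off-policy, approached) by temporal difference methods whose parameter λ comes from a Riccati equation.

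For on-policy estimation of one linear functional, with discount factor α and uniform weights and noise bound, the best λ solves $\lambda/((1-\lambda)(1-\alpha^2\lambda))=N\epsilon^2/\nu^2$, regardless of the chain and the features. LSTD with this λ is optimal for all functionals if and only if the feature subspace is invariant under the transition matrix. In one example, LSTD loses a factor of order $1/(1-\alpha)$ for every λ. In another, all fixed-lookahead temporal difference methods lose a factor $(1-\alpha^2)^{-1/2}$.

## 1. INTRODUCTION

This paper is about estimating the cost-to-go of a Markov chain from a trajectory $(i_0,\ldots,i_N)$, and about the part that the parameter λ of temporal difference methods should play. The states are $1,\ldots,n$, the transition matrix is $P=[p_{ij}]$, and $g_t$ is the cost of the transition $(i_t,i_{t+1})$. The cost-to-go solves

$$J(i)=E\big[g_0+a(i_0,i_1)J(i_1)\mid i_0=i\big]. \tag{1.1}$$

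In the discounted problem $a(i,j)\equiv\alpha$. Allowing a general known function $a$ lets us cover off-policy evaluation as well (Section 6). We approximate $J(i)$ by $\phi(i)'r$, where $\phi(i)\in\Re^s$ is a feature vector and a prime denotes transposition. We write $\phi_t=\phi(i_t)$ and $a_t=a(i_{t-1},i_t)$.

Three assumptions are in force throughout:

(a) The chain is irreducible, aperiodic, and in steady state. Its steady-state probabilities form the diagonal matrix $D$.

(b) The matrix $\Phi$ with rows $\phi(i)'$ has rank $s$.

(c) $\sum_j p_{ij}|a(i,j)|<1$ for all $i$.

We also fix positive numbers $\omega(i)$ and $\sigma(i)$, which will weigh the approximation error and the noise. The *standard case* is $a\equiv\alpha\in(0,1)$ and $\omega\equiv\sigma\equiv1$.

Least squares temporal difference methods solve an equation

$$\sum_{t=0}^{N-1}y_t\big(g_t+a_{t+1}\phi_{t+1}'r-\phi_t'r\big)=0. \tag{1.2}$$

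LSTD(λ), due to Bradtke and Barto [BrB96] and Boyan [Boy02], uses the eligibility vector $y_t=\alpha\lambda y_{t-1}+\phi_t$ of Sutton's TD(λ) [Sut88]. Tsitsiklis and Van Roy [TsV97] showed that the error of the limit is at most $(1-\alpha\lambda)/(1-\alpha)$ times the best approximation error.

Bertsekas, Borkar, and Nedić [BBN03] proved that the iterative method λ-LSPE reaches the same limit with unit stepsize, and argued that it tracks LSTD (see Yu and Bertsekas [YuB09] for a proof). They interpreted these methods through a Bellman equation with a geometrically distributed number of transitions, and described parallel methods with a fixed number. They also observed that lowering λ speeds convergence and worsens the error bound. Three questions remain. Which λ is best? Is the geometric distribution better than the alternatives? Could an estimator of an entirely different kind have both less bias and less variance?

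To make the questions precise, note that these methods see only features and costs. They cannot tell whether $i_t$ is the whole state, and the bound of [TsV97] holds in either case. We ask the same of their competitors.

A *refinement* is a finite, irreducible, aperiodic, stationary Markov chain $x_t$, with a map $x\mapsto i(x)$ such that

$$\text{Prob}\big(i(x_{t+1})=j\mid x_t\big)=p_{i(x_t)j}.$$

The observed state is $i_t=i(x_t)$. Examples are the original chain and the *window chains* $x_t=(i_{t-m},\ldots,i_t)$. Given the states, the costs are independent, and $g_t$ has a distribution with finite variance that depends only on $(x_t,x_{t+1})$. By (c), Eq. (1.1), conditioned on $x_0$, has a unique solution $J(x)$. Let

$$\|J\|^2=E[\omega(i_0)J(x_0)^2],\qquad \epsilon=\min_r\|J-\phi'r\|,\qquad B=E[\omega(i_0)\phi_0\phi_0'],$$

and let $r^*$ attain the minimum. The noise level $\nu$ is defined by

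$$\nu^2=\max_x\frac{E[d_0^2\mid x_0=x]}{\sigma(i(x))^2},\qquad d_t=g_t+a_{t+1}J(x_{t+1})-J(x_t).$$

We want to estimate $Cr^*$, for a given $k\times s$ matrix $C$. An *estimator* is any sequence $\hat c_N$ of measurable functions of $i_0,\ldots,i_N$ and $g_0,\ldots,g_{N-1}$. It has the *guarantee* $(b,v)$, where $b,v\ge0$, if for each refinement there is a sequence $\delta_N\to0$ such that, for all cost distributions,

$$E|\hat c_N-Cr^*|^2\le(b+\delta_N)\epsilon^2+(v+\delta_N)\frac{\nu^2}{N}+\delta_N\frac{\|J\|^2}{N}. \tag{1.3}$$

Here $|\cdot|$ is the Euclidean norm. The choice $C=\phi(i)'$ corresponds to the approximate cost of one state. The choice $C=B^{1/2}$ corresponds to the whole function: up to lower order terms, Eq. (1.3) then reads $E\|\phi'\hat r-J\|^2\le(1+b)\epsilon^2+v\nu^2/N$.

We determine the best possible guarantees. For given $N$, $\epsilon$, and $\nu>0$, the leading terms of (1.3) are proportional to $v+\kappa b$, where $\kappa=N\epsilon^2/\nu^2$. For $\kappa\ge0$, consider the Riccati equation

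$$q(i)=\sigma(i)^2+\sum_jp_{ij}a(i,j)^2\lambda(j)q(j),\qquad \lambda(j)=\frac{\kappa}{\kappa+\omega(j)q(j)}, \tag{1.4}$$

and define

$$\psi(i)=\phi(i)-\sum_jp_{ij}a(i,j)\big(\phi(j)-\lambda(j)\psi(j)\big),\qquad h(i)=\frac{\omega(i)}{\kappa+\omega(i)q(i)}. \tag{1.5}$$

The *Riccati method with parameter* κ solves Eq. (1.2) with

$$y_t=a_t\lambda(i_t)y_{t-1}+h(i_t)\psi(i_t),\qquad y_{-1}=0. \tag{1.6}$$

Its performance is described by the matrices

$$H_\kappa=E[h(i_0)\psi(i_0)\psi(i_0)'],\qquad R_\kappa=H_\kappa^{-1}-\kappa B^{-1}. \tag{1.7}$$

Our main result, Prop. 4.1, implies that for $C=c'$ *every guarantee of every estimator satisfies* $v+\kappa b\ge c'R_\kappa c$. The Riccati method achieves equality if $\max|a|<1$, and its truncations approach equality in general. For $k>1$, the optimum uses a separate value of κ in each of $k$ orthogonal directions.

In the standard case, the solution of (1.4) is constant. We have $q=1/(1-\alpha^2\lambda)$ and

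$$\frac{\lambda}{(1-\lambda)(1-\alpha^2\lambda)}=\kappa=\frac{N\epsilon^2}{\nu^2}. \tag{1.8}$$

Several lines of earlier work bear on these results. Konda [Kon02] established the asymptotic optimality of LSTD within a class of methods that share a limit. Ueno, Maeda, Kawanabe, and Ishii [UMK11] found the minimum variance estimating equation when $J$ is represented exactly; this is our case $\kappa=0$. Kearns and Singh [KeS00] chose λ by minimizing upper bounds for lookup tables. White and White [WhW16] derived a greedy rule that, like (1.4), compares a squared error with a variance. Daley, White, and Machado [DWM24] showed, under a variance model, that averaging returns of different lengths reduces variance.

As for lower bounds, Mou, Pananjady, and Wainwright [MPW20] showed that with independent transitions the approximation factor of TD(0) is minimax up to constants. Amortila, Jiang, and Szepesvári [AJS23] studied optimal off-policy factors. Closest to our subject, Duan and Wainwright [DuW22] showed that on a single trajectory, methods with long enough lookahead are minimax over classes of chains, up to logarithmic factors. To our knowledge, the exact tradeoff for a given observed chain, and the optimality of the recursive form of the eligibility vector, are new.

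Our technique also has precedents. Balancing worst-case bias against variance, and comparing linear with nonlinear estimators on a least favorable subfamily, follow Donoho [Don94] and Armstrong and Kolesár [ArK21]. Lemma 2.1 is the completion of squares of linear-quadratic control. With constant coefficients, it is related to the filtering of instruments for moving average errors by Hayashi and Sims [HaS83] and Hansen [Han85].

In the sense of the guarantee (1.3), the following picture emerges:

(1) Eligibility traces with a suitable, generally state-dependent, λ give the optimal tradeoff. Nonlinear estimators cannot improve on it.

(2) In the standard case, for one functional, the optimal trace decays geometrically at the rate given by (1.8). A fixed lookahead can be worse by an unbounded factor.

(3) The optimal trace accumulates $\psi$ in place of $\phi$. In the standard case, this amounts to minimizing the residual of the multistep Bellman equation, whereas LSTD solves its projection.

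(4) Off-policy, a smooth clipping of the importance ratios is optimal when errors are weighted by the target policy.

The results have three limitations. They are asymptotic, and $\delta_N$ depends on the refinement. We claim no optimality if $i_t$ is known to be the whole state, so that other refinements can be ignored. Finally, $\psi$ must be obtained from a model, from transition counts (Section 4), or from auxiliary features (Section 5).

Section 2 solves an optimization problem over eligibility vectors, and Section 3 connects that problem with the estimation error. Section 4 proves optimality among all estimators. Section 5 treats LSTD, and Section 6 gives examples.

## 2. PRELIMINARY ANALYSIS

Extend the observed chain to negative times. Let $\mathcal H$ be the Hilbert space of square integrable functions of $(\ldots,i_{-1},i_0)$. For $z\in\mathcal H$, let $z_t$ be the same function of the history up to time $t$. Functions of the state are viewed as elements of $\mathcal H$. We use the bounded operator $U$ and its adjoint,

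$$(Uz)_t=z_t-a_tz_{t-1},\qquad (U^*z)_t=z_t-E[a_{t+1}z_{t+1}\mid i_t,i_{t-1},\ldots],$$

applied componentwise to vectors. Let $f=U^*\phi$, which is a function of the current state.

We call $z\in\mathcal H^k$ *admissible* if $E[zf']=C$. For such $z$, define

$$u=\frac{Uz}{\omega}-CB^{-1}\phi,\qquad G(z)=E[\omega uu'],\qquad v(z)=E[\sigma^2|z|^2], \tag{2.1}$$

and let $b(z)$ be the largest eigenvalue of $G(z)$. Admissibility gives

$$E[\omega u\phi']=0,\qquad G(z)=E[(Uz)u']=E\big[(Uz)(Uz)'/\omega\big]-CB^{-1}C'. \tag{2.2}$$

Both $b(z)$ and $v(z)$ are convex and continuous. In Section 3 they will turn out to be the coefficients in (1.3).

**Lemma 2.1:** For each $\kappa\ge0$, Eq. (1.4) has a unique positive solution, Eq. (1.5) has a unique solution, and $H_\kappa$ is positive definite. If $(Lz)_t=a_t\lambda(i_t)z_{t-1}$, then $I-L$ is invertible on $\mathcal H$, with inverse $\sum_{l\ge0}L^l$. For $z\in\mathcal H$ and $w=(I-L)z$,

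$$E[\sigma^2z^2]+\kappa E\big[(Uz)^2/\omega\big]=E[w^2/h],\qquad E[zf]=E[w\psi]. \tag{2.3}$$

**Proof:** After substituting for λ, write (1.4) as $q=\mathcal T(q)$. The map $\mathcal T$ is monotone, continuous, and bounded on positive vectors, so its iterates from $\sigma^2$ increase to a solution. Suppose that $q$ and $\bar q$ are positive solutions with $\mu=\max_iq(i)/\bar q(i)>1$. Then $q\le\mathcal T(\mu\bar q)<\mu\mathcal T(\bar q)=\mu\bar q$ in every component, a contradiction. By symmetry, $q=\bar q$.

By assumption (c), the matrices $I-[p_{ij}a(i,j)]$ and $I-[p_{ij}a(i,j)\lambda(j)]$ are invertible. The first maps the components of $\phi$ to those of $f$, and the second maps the components of $\psi$ to those of $f$. Hence $\psi$ is unique, and both $f$ and $\psi$ have linearly independent components.

By (1.4) and the Markov property,

$$E\big[a_t^2\lambda(i_t)q(i_t)z_{t-1}^2\big]=E[(q-\sigma^2)z^2]. \tag{2.4}$$

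Since $\lambda^2\le\lambda$, we get $E[q(Lz)^2]\le\max_i\big(1-\sigma(i)^2/q(i)\big)E[qz^2]$. Thus $L$ is a contraction in an equivalent norm, which gives the inverse.

Using $1/h=\kappa/\omega+q$, $\lambda/h=\kappa/\omega$, and $(1-\lambda)\kappa/\omega=\lambda q$, we expand the squares to obtain

$$\frac{w_t^2}{h}-\sigma^2z_t^2-\frac\kappa\omega(z_t-a_tz_{t-1})^2=(q-\sigma^2)z_t^2-a_t^2\lambda q\,z_{t-1}^2,$$

where functions of the state are evaluated at $i_t$. The right side has mean zero by (2.4). This proves the first identity. For the second, stationarity and (1.5) give

$$E[w\psi]=E\big[z_t\big(\psi(i_t)-a_{t+1}\lambda(i_{t+1})\psi(i_{t+1})\big)\big]=E[zf].$$

**Q.E.D.**

Let $y^\kappa=(I-L)^{-1}(h\psi)$, the stationary version of (1.6). By (2.3), $E[y^\kappa f']=H_\kappa$.

**Lemma 2.2:** Let $C=c'$ and $\kappa\ge0$. The minimum of $v(z)+\kappa b(z)$ over admissible $z$ is $c'R_\kappa c$. It is attained only at $z=c'H_\kappa^{-1}y^\kappa$.

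**Proof:** By (2.2) and Lemma 2.1, the problem is to minimize $E[w^2/h]-\kappa c'B^{-1}c$ subject to $E[w\psi]=c$. The function $\bar w=c'H_\kappa^{-1}h\psi$ is feasible, and every feasible $w$ satisfies $E[(w-\bar w)\bar w/h]=0$. Therefore

$$E[w^2/h]=c'H_\kappa^{-1}c+E[(w-\bar w)^2/h].$$

**Q.E.D.**

For general $C$, define

$$V(\kappa)=\max\sum_{j=1}^ko_j'CR_{\kappa_j}C'o_j, \tag{2.5}$$

where the maximum is over orthonormal bases $o_1,\ldots,o_k$ of $\Re^k$ and numbers $\kappa_j\ge0$ with sum κ. For $C=c'$, this is just $c'R_\kappa c$.

**Lemma 2.3:** Let $\kappa>0$. The maximum in (2.5) is attained. For a maximizer, let

$$W=\sum_j\kappa_jo_jo_j',\qquad z^*=\sum_jo_jo_j'CH_{\kappa_j}^{-1}y^{\kappa_j}.$$

Then $z^*$ is the unique admissible minimizer of $v(z)+\kappa b(z)$, the minimum value is $V(\kappa)$, and $G(z^*)W=b(z^*)W$.

**Proof:** Let $\mathcal W$ be the compact convex set of positive semidefinite $k\times k$ matrices with trace κ, and let $\ell(z,W)=v(z)+\text{tr}(WG(z))$. Then

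$$\max_{W\in\mathcal W}\ell(z,W)=v(z)+\kappa b(z).$$

In an eigenvector basis of $W$, the minimization of $\ell(\cdot,W)$ separates into $k$ instances of Lemma 2.2. Hence its value $\ell^*(W)$ is the sum in (2.5), and its unique minimizer $z_W$ has the stated form. Since $\ell(\cdot,W)$ is quadratic on an affine set,

$$\ell(z,W)\ge\ell^*(W)+E[\sigma^2|z-z_W|^2]. \tag{2.6}$$

As an infimum of continuous functions, $\ell^*$ is upper semicontinuous, so it has a maximizer $W$.

Take $\bar W\in\mathcal W$ and $\mu\in(0,1)$, and let $z_\mu$ be the minimizer for $(1-\mu)W+\mu\bar W$. Then

$$(1-\mu)\ell(z_\mu,W)+\mu\ell(z_\mu,\bar W)\le\ell^*(W).$$

Since $\ell(z_\mu,W)\ge\ell^*(W)$, we get $\ell(z_\mu,\bar W)\le\ell^*(W)$. Since $\ell\ge0$, we also get $\ell(z_\mu,W)\to\ell^*(W)$ as $\mu\to0$, so $z_\mu\to z_W$ by (2.6). It follows that $\ell(z_W,\bar W)\le\ell(z_W,W)$ for all $\bar W\in\mathcal W$.

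Thus $\text{tr}(WG(z_W))=\kappa b(z_W)$, so the range of $W$ lies in the top eigenspace of $G(z_W)$. Also $v(z_W)+\kappa b(z_W)=\ell^*(W)=V(\kappa)$. Minimality and uniqueness follow from (2.6). **Q.E.D.**

## 3. ERROR ANALYSIS

Call a vector $y$ with components in $\mathcal H$ *regular* if

$$y_t=\sum_{l\ge0}y^{(l)}(i_{t-l},\ldots,i_t),$$

where $\max|y^{(l)}|$ decays at least geometrically in $l$. Let $\hat y_t$ be the sum of the terms with $l\le t$, and let

$$F_N=\frac1N\sum_{t<N}\hat y_t(\phi_t-a_{t+1}\phi_{t+1})',\qquad \bar g_N=\frac1N\sum_{t<N}\hat y_tg_t.$$

We consider estimators $K_N\bar g_N$, where the matrix $K_N$ depends only on the observed states and has norm at most $N$. We require a matrix $K$ such that, for every $\eta>0$, the event

$$K_NF_N=C,\qquad |K_N-K|\le\eta \tag{3.1}$$

fails with probability exponentially small in $N$. Since $F_N\to E[yf']$, the vector $Ky$ is then admissible. Solving Eq. (1.2) corresponds to $K_N=CF_N^{-1}$.

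Every $K_N$ used below is a function of averages such as $F_N$, continuous at their limits. These averages are uniformly approximated by linear functions of the empirical frequencies of state blocks of fixed length. For a finite irreducible chain, such frequencies deviate from their means by any fixed amount with exponentially small probability ([DeZ98], Section 3.1). Our requirements are therefore met if we set $K_N=0$ whenever it is undefined or its norm exceeds $N$. This convention applies to all methods below.

**Proposition 3.1:** Let $z=Ky$. The estimator $K_N\bar g_N$ has the guarantee $(b,v)$ if and only if $b\ge b(z)$ and $v\ge v(z)$.

**Proof:** Fix a refinement. Constants and $o(1)$ terms may depend on it, but not on the costs. With $e_t=J(x_t)-\phi_t'r^*$, we have

$$\bar g_N=F_Nr^*+S_N+M_N,$$

where

$$S_N=\frac1N\sum_{t<N}\hat y_t(e_t-a_{t+1}e_{t+1}),\qquad M_N=\frac1N\sum_{t<N}\hat y_td_t.$$

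By the ergodic theorem, $S_N$ converges in mean square to $\bar S=E[(Uy)_0e_0]$. Since $S_N$ is linear in $e$, which ranges over a finite-dimensional space, $E|S_N-\bar S|^2\le o(1)\epsilon^2$. Because $E[\omega\phi e]=0$, we have $K\bar S=E[\omega ue]$, with $u$ as in (2.1). The Cauchy-Schwarz inequality gives $|K\bar S|^2\le b(z)\epsilon^2$.

The $d_t$ are martingale differences. Hence $M_N$ has mean zero, $E|M_N|^2=O(\nu^2/N)$, and $E|KM_N|^2\le(v(z)+o(1))\nu^2/N$. Thus

$$E|K(\bar S+M_N)|^2\le b(z)\epsilon^2+(v(z)+o(1))\nu^2/N.$$

On the event (3.1), the error differs from $K(\bar S+M_N)$ by

$$K(S_N-\bar S)+(K_N-K)(S_N+M_N).$$

On that event, this difference has root mean square at most $(o(1)+O(\eta))(\epsilon+\nu/\sqrt N)$.

Outside the event, the error is at most $N|\bar g_N|+|Cr^*|$. Given all the states, the second moment of $g_t$ is $O(\nu^2+\|J\|^2)$, because the positive transition probabilities are bounded away from zero. The contribution to the mean squared error is therefore an exponentially small multiple of $\nu^2+\|J\|^2$. Since η is arbitrary, $(b(z),v(z))$ is a guarantee.

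Conversely, let $(b,v)$ be a guarantee. First let the costs be $\sigma(i_t)$ times independent standard normal variables, so that $J=0$ and $\nu=1$. Given the states, $N$ times the mean squared error is $N^{-1}\sum_t\sigma(i_t)^2|K_N\hat y_t|^2$. This tends to $v(z)$ in probability, so $v\ge v(z)$ by Fatou's lemma.

Next let $u^m=E[u\mid i_{-m},\ldots,i_0]$, and let $o$ be a unit eigenvector for the largest eigenvalue $b_m$ of $E[\omega u^m(u^m)']$. On the window chain, take $J=o'u^m$ and $g_t=J(x_t)-a_{t+1}J(x_{t+1})$. Then $r^*=0$, $\nu=0$, and $\epsilon^2=b_m$, while the estimate tends to $b_mo$ in probability. Hence $b\ge b_m$. By martingale convergence, $b_m\to b(z)$. **Q.E.D.**

## 4. OPTIMALITY AMONG ALL ESTIMATORS

Let $\hat r_N(\kappa)$ be the output of the Riccati method. Its *truncation at depth $m$* uses $\sum_{l\le m}L^l(h\psi)$ in place of $y^\kappa$.

**Proposition 4.1:** Under assumptions (a)-(c), the following hold.

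(a) Every guarantee $(b,v)$ of every estimator satisfies

$$v+\kappa b\ge V(\kappa),\qquad\forall\ \kappa>0. \tag{4.1}$$

This remains true if only window chains are considered, and the estimator knows the refinement and observes its state.

(b) Let $\kappa>0$, and let $o_j,\kappa_j$ attain the maximum in (2.5). If $\max|a(i,j)|<1$, the estimator $\sum_jo_jo_j'C\hat r_N(\kappa_j)$ has a guarantee with $v+\kappa b=V(\kappa)$. For general $a$, its truncations have guarantees for which $v+\kappa b\to V(\kappa)$ as $m\to\infty$.

(c) The closure of the set of all guarantees is the set of pairs $b,v\ge0$ that satisfy (4.1).

**Proof:** (a) Take $W$ and $z^*$ from Lemma 2.3. Let $u$, $G$, and $b^*$ be the quantities associated with $z^*$. Let $S=(W/b^*)^{1/2}$ if $b^*>0$. Otherwise $u=0$, and we let $S=0$. In either case $GS=b^*S$. Define

$$Z=\begin{pmatrix}f\\ SU^*u\end{pmatrix},\qquad \Lambda=\begin{pmatrix}0&0\\0&I\end{pmatrix}+E\left[\frac{ZZ'}{\sigma^2}\right],\qquad \bar C=(C\ \ 0).$$

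The matrix Λ is positive definite, since the components of $f$ are linearly independent. We first show that

$$\text{tr}(\bar C\Lambda^{-1}\bar C')=V(\kappa). \tag{4.2}$$

The vector $z^*$ minimizes $v(z)+\text{tr}(WG(z))$ subject to $E[zf']=C$. The gradient at $z^*$ is thus orthogonal to all feasible directions, so for some $k\times s$ matrix Θ,

$$\sigma^2z^*+WU^*u=\Theta f.$$

With $Q=(\Theta\ \ -b^*S)$, this says $\sigma^2z^*=QZ$. By (2.2), $E[z^*(U^*u)']=G$, and so

$$Q\Lambda=(0\ \ -b^*S)+E[z^*Z']=(C\ \ \ GS-b^*S)=\bar C.$$

Consequently

$$\text{tr}(\bar C\Lambda^{-1}\bar C')=\text{tr}(Q\Lambda Q')=\kappa b^*+v(z^*),$$

which proves (4.2).

We now construct random problems whose Bayes risk is governed by Λ. Fix $m$ and $\tau>0$, and consider the window chain. Let $u^m=E[u\mid i_{-m},\ldots,i_0]$, and let $Z^m$ be $Z$ with $u^m$ in place of $u$. Both are functions of the window state. Draw independent zero-mean Gaussian vectors $\theta\in\Re^s$ and $\chi\in\Re^k$, with covariances $\tau^2I$ and $I$, independently of the chain. Set

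$$J(x_t)=\frac{\theta'\phi_t+\chi'Su^m_t}{\sqrt N},\qquad g_t=\frac{(\theta',\chi')Z^m_t}{\sqrt N}+\sigma(i_t)\zeta_t, \tag{4.3}$$

where the $\zeta_t$ are independent standard normal variables. The mean cost is $U^*J$, so $J$ is indeed the cost-to-go.

Since $E[\omega u^m\phi']=0$, and since $E[\omega u^m(u^m)']\preceq G$ by Jensen's inequality,

$$r^*=\theta/\sqrt N,\qquad N\epsilon^2\le\chi'SGS\chi\le\chi'W\chi. \tag{4.4}$$

The mean of $N\epsilon^2$ is thus at most κ. The mean of $\|J\|^2$ is $O(1/N)$, and $\nu^2\le1+O(\|J\|^2)$. Averaging (1.3) over $(\theta,\chi)$, we obtain

$$\limsup_{N\to\infty}N\,E|\hat c_N-Cr^*|^2\le v+\kappa b. \tag{4.5}$$

On the other hand, given the states, (4.3) is a Gaussian linear model. The posterior covariance of $(\theta,\chi)$ is the inverse of

$$\hat\Lambda=\begin{pmatrix}\tau^{-2}I&0\\0&I\end{pmatrix}+\frac1N\sum_{t<N}\frac{Z^m_t(Z^m_t)'}{\sigma(i_t)^2}.$$

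By stationarity, $\Lambda_{m,\tau}=E[\hat\Lambda]$ does not depend on $N$. The posterior mean minimizes the mean squared error, and matrix inversion is convex on positive definite matrices. Therefore, for every estimator and every $N$,

$$N\,E|\hat c_N-Cr^*|^2\ge E\big[\text{tr}(\bar C\hat\Lambda^{-1}\bar C')\big]\ge\text{tr}(\bar C\Lambda_{m,\tau}^{-1}\bar C').$$

As $m,\tau\to\infty$, we have $Z^m\to Z$ in mean square and $\Lambda_{m,\tau}\to\Lambda$. Together with (4.2) and (4.5), this gives (4.1).

(b) If $\max|a|<1$, each $y^{\kappa_j}$ is regular. Stack these vectors into one vector $y$. The estimator then has the form considered in Section 3, with $Ky=z^*$, so Prop. 3.1 and Lemma 2.3 apply.

For general $a$, the truncated vectors are regular, and they converge to $y^{\kappa_j}$ in mean square by Lemma 2.1. The corresponding admissible vectors exist for large $m$ and converge to $z^*$. The claim follows from the continuity of $b(\cdot)$ and $v(\cdot)$.

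(c) Let $\mathcal R$ be the convex set of pairs $(b,v)$ such that $b\ge b(z)$ and $v\ge v(z)$ for some admissible $z$. We first show that every point of $\mathcal R$ is a limit of guarantees.

If $z$ is admissible, so is $z^m=E[z\mid i_{-m},\ldots,i_0]$, and $z^m\to z$. Stack $z^m$ and $f$ into $y$, and let $F_N^1,F_N^2$ be the corresponding blocks of $F_N$. The matrix

$$K_N=\big(I\ \ \ (C-F_N^1)(F_N^2)^{-1}\big)$$

satisfies (3.1) with $K=(I\ \ 0)$. Hence $(b(z^m),v(z^m))$ is a guarantee, as required.

Now let a pair $b,v\ge0$ lie outside the closure of $\mathcal R$. It can be strictly separated from $\mathcal R$ by a linear function, whose coefficients are nonnegative because $\mathcal R$ is upward closed. Since $\mathcal R$ lies in the nonnegative quadrant, we may increase the coefficients slightly to make both positive. By Lemma 2.3, $v+\kappa b<V(\kappa)$ for some $\kappa>0$. Thus every pair satisfying (4.1) is a limit of guarantees. The reverse inclusion is part (a). **Q.E.D.**

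For $k=1$, the truncated method does not need to know $P$. Its eligibility vector is $X(P)I_t$, where $I_t$ is the indicator vector of the window $(i_{t-m},\ldots,i_t)$. The matrix $X(P)$ is continuous in $P$, because the solution of (1.4) is unique and bounded. Let $\hat P$ consist of the empirical transition frequencies. Then Prop. 3.1, with $y_t=I_t$ and $K_N=C(X(\hat P)F_N)^{-1}X(\hat P)$, gives the same guarantee.

An estimator that is told a bound on $\epsilon$ need not satisfy an inequality of the form (1.3). The next result shows that it can gain at most a universal factor.

**Proposition 4.2:** Let $\kappa>0$. For a given refinement, let $\mathcal E_N$ be the minimax mean squared error over all costs with $\nu\le1$, $\|J\|\le1$, and $\epsilon^2\le\kappa/N$. Then $\limsup_NN\mathcal E_N\le V(\kappa)$. For the window chains,

$$\liminf_{m\to\infty}\ \liminf_{N\to\infty}N\mathcal E_N\ge V(\kappa)/10.$$

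**Proof:** The upper bound follows from Prop. 4.1(b). For the lower bound, modify (4.3) by halving the noise and changing the prior. Let the coordinates of $\theta/\tau$ and the variables $o_j'\chi$ be independent, each with the density $\cos^2(\pi x/2)$ on $[-1,1]$. This density has Fisher information $\pi^2<10$. By (4.4), we always have $N\epsilon^2\le\kappa$, and the other two constraints hold for large $N$.

The van Trees inequality [GiL95] bounds the Bayes mean squared error for $C\theta$ from below by $\text{tr}(\bar C\mathcal I^{-1}\bar C')$, where $\mathcal I$ is the sum of the Fisher information matrices of the prior and the data. Here $\mathcal I\preceq10\Lambda_{m,\tau}$. Let $\tau\to\infty$ and $m\to\infty$, and use (4.2). **Q.E.D.**

## 5. RELATION BETWEEN THE RICCATI METHOD AND LSTD

In this section we take the standard case and $C=c'$. We fix $\lambda\in(0,1)$, and let κ be the left side of (1.8). Then $h=(1-\lambda)(1-\alpha^2\lambda)$, and the matrix with rows $\psi(i)'$ is

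$$\Psi=(I-M)\Phi,\qquad I-M=(I-\alpha\lambda P)^{-1}(I-\alpha P).$$

Here $M$ is the linear part of the geometric multistep Bellman mapping $T^{(\lambda)}$ of [BBN03], Eq. (4.9). The matrix $A$ of that paper is $-\Phi'D\Psi$.

On the original chain, the limits of LSTD and λ-LSPE solve $\Phi'D(T^{(\lambda)}\Phi r-\Phi r)=0$. The limit of the Riccati method solves $\Psi'D(T^{(\lambda)}\Phi r-\Phi r)=0$, so it minimizes $\|T^{(\lambda)}\Phi r-\Phi r\|$.

A model-free method interpolates between the two. Let $\xi(i)'$ be the rows of a matrix Ξ with linearly independent columns, whose range contains that of Φ. Let $\Pi_\Xi$ be the $D$-orthogonal projection on this range. The *two-stage method* uses $y_t=\alpha\lambda y_{t-1}+\xi(i_t)$ and minimizes over $r$

$$(\bar g_N-F_Nr)'\Big(\frac1N\sum_{t<N}\xi(i_t)\xi(i_t)'\Big)^{-1}(\bar g_N-F_Nr).$$

For $\Xi=\Phi$, it is LSTD(λ).

**Proposition 5.1:** The smallest guarantee $(b,v)$ of the two-stage method satisfies

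$$v+\kappa b=h^{-1}c'(\Psi'D\Pi_\Xi\Psi)^{-1}c-\kappa c'B^{-1}c. \tag{5.1}$$

This value does not increase when the range of Ξ grows, and it equals $V(\kappa)$ when the range contains that of Ψ. For LSTD(λ), we have in addition:

(a) The value (5.1) equals $V(\kappa)$ for all $c$ if and only if the range of Φ is invariant under $P$.

(b) $v+\kappa b+\kappa c'B^{-1}c\le\big(V(\kappa)+\kappa c'B^{-1}c\big)/(1-\alpha^2)$.

(c) There is a sequence of chains and features whose matrices $A,B$ converge to the given ones, and whose optimal values $V(\kappa)$ converge to (5.1).

**Proof:** Let $\beta=\alpha\lambda$. For $x=(I-\beta P)\zeta$ and $\bar x=(I-M)x$, we have $x-\bar x=(\alpha-\beta)P\zeta$ and $\alpha x-\beta\bar x=(\alpha-\beta)\zeta$. Since $\|P\zeta\|\le\|\zeta\|$ [TsV97],

$$(1-\alpha^2)\|x\|^2+(1-\beta^2)\|\bar x\|^2\le2(1-\alpha\beta)\,x'D\bar x. \tag{5.2}$$

Because $1-\beta^2\ge(1-\alpha\beta)^2$, this implies $x'D\bar x\ge\sqrt{1-\alpha^2}\,\|x\|\,\|\bar x\|$. Taking $x=\Phi r$, we find

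$$\Psi'D\Pi_\Phi\Psi\succeq(1-\alpha^2)\Psi'D\Psi. \tag{5.3}$$

In particular, the inverse in (5.1) exists.

By (2.3), $F_N\to\Xi'D\Psi$. The method therefore has the form considered in Section 3, with

$$K=c'(\Psi'D\Pi_\Xi\Psi)^{-1}\Psi'D\Xi(\Xi'D\Xi)^{-1}.$$

For $z=Ky$ we have $w=K\xi$, so (5.1) follows from Prop. 3.1 and Eqs. (2.2), (2.3). The two assertions after (5.1) follow, since $H_\kappa=h\Psi'D\Psi$. Part (b) follows from (5.3).

For (a), equality for all $c$ means $\Pi_\Phi\Psi=\Psi$, that is, invariance of the range of Φ under $M$. Each of $M$ and $P=M(\alpha I-\beta(I-M))^{-1}$ is a polynomial in the other, so they have the same invariant subspaces.

For (c), change basis so that $B=I$. Then $\Psi'D\Pi_\Phi\Psi=A'A$. For $x=\Phi r$, inequality (5.2) remains true when $\bar x$ is replaced by its projection $-\Phi Ar$. This gives

$$|(I+A)r|\le|(\alpha I+\beta A)r|,\qquad\forall\ r.$$

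Since $\alpha\ne\beta$, it follows that $\alpha I+\beta A$ is invertible. The matrix $\Gamma_1=(I+A)(\alpha I+\beta A)^{-1}$ has norm at most 1, and $-A=(I-\beta\Gamma_1)^{-1}(I-\alpha\Gamma_1)$.

Let $\Gamma=\mu\Gamma_1$ with $0<\mu<1$, and let $Y=(I-\beta\Gamma)^{-1}(I-\alpha\Gamma)$. Let $\eta_t$ be independent and uniform on $\{-1,1\}^s$. Consider the chain with state $(\eta_{t-m},\ldots,\eta_t)$ and features

$$\tilde\phi_t=\sum_{l=0}^m(\Gamma')^l(I-\Gamma'\Gamma)^{1/2}\eta_{t-l}.$$

We mark its matrices with a tilde. As $m\to\infty$, we have $\tilde B=I-(\Gamma')^{m+1}\Gamma^{m+1}\to I$, and the columns of $\Delta=\tilde P\tilde\Phi-\tilde\Phi\Gamma$ have steady-state norm $O(\mu^m)$. Moreover,

$$(I-\beta\tilde P)(\tilde\Psi-\tilde\Phi Y)=\Delta(\beta Y-\alpha I),$$

and $(I-\beta\tilde P)^{-1}$ has norm at most $1/(1-\beta)$. Hence $\tilde A\to-Y$ and $\tilde\Psi'\tilde D\tilde\Psi\to Y'Y$. As $\mu\to1$ we have $Y\to-A$, and a diagonal sequence proves (c). **Q.E.D.**

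Part (c) is an optimality property of LSTD(λ) itself. No estimator has a smaller bound on $v+\kappa b$ that is valid for all chains and depends only, and continuously, on $A$ and $B$. An improvement must exploit other properties of the chain.

## 6. EXAMPLES

Examples 6.1 and 6.2 are in the standard case, with one feature and $C=B^{1/2}$. The observed states $\eta_t\in\{-1,1\}$ are independent and uniform. By Prop. 3.1, the coefficients computed for each method are its best possible guarantee.

**Example 6.1 (Fixed and geometric lookahead):** Let $\phi_t=\eta_t$. Then $\psi=\phi$, so the Riccati method is LSTD(λ), and $V(\kappa)=q$. Equation (1.4) becomes

$$q^2+\big(\kappa(1-\alpha^2)-1\big)q-\kappa=0.$$

For $\kappa=1/(1-\alpha^2)$, it gives $V(\kappa)=(1-\alpha^2)^{-1/2}$.

The method with a fixed lookahead of $m$ transitions (cf. [BBN03], Eq. (4.7)) has, in the form (1.2), the eligibility vector $z_t=\sum_{l<m}\alpha^l\eta_{t-l}$. This vector is admissible, and $u_t=-\alpha^m\eta_{t-m}$. For the same κ, therefore,

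$$b=\alpha^{2m},\qquad v=\frac{1-\alpha^{2m}}{1-\alpha^2},\qquad v+\kappa b=\frac1{1-\alpha^2}.$$

The value is the same for every $m$, from LSTD(0) at $m=1$ to LSTD(1) at $m=\infty$. Geometric weights reduce it to its square root.

**Example 6.2 (No λ makes LSTD nearly optimal):** Let $\delta=1-\alpha$ and $\phi_t=1+\sqrt\delta\,\eta_t$, so that $B=1+\delta$ and $f=\delta+\sqrt\delta\,\eta$. For any $\lambda\in[0,1]$, the eligibility vector of LSTD(λ) satisfies

$$E[y^2]\ge\frac1{(1-\alpha\lambda)^2},\qquad E[yf]=\frac{\delta}{1-\alpha\lambda}+\delta\le\frac{2\delta}{1-\alpha\lambda}.$$

Hence $v=B\,E[y^2]/(E[yf])^2\ge1/(4\delta^2)$.

On the other hand, $z=\sqrt B\,f/E[f^2]$ is admissible, with $v(z)=1/\delta$ and $b(z)\le E[(Uz)^2]\le4/\delta$. Thus $V(1)\le5/\delta$. At $\kappa=1$, every LSTD(λ) exceeds the optimum by a factor of at least $1/(20(1-\alpha))$.

**Example 6.3 (Off-policy evaluation):** Let $i$ denote a state-control pair generated by a behavior policy. Let $\rho(i)$ be the ratio of the probabilities of that control under the target and behavior policies, and assume that the two policies have the same support. With $a(i,j)=\alpha\rho(j)$, assumption (c) holds, and Eq. (1.1) defines the Q-factors of the target policy.

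For one functional and $\kappa>0$, the optimal trace is multiplied, on entering $j$, by

$$\alpha\rho(j)\lambda(j)=\frac{\alpha\rho(j)\kappa}{\kappa+\omega(j)q(j)}.$$

By Lemma 2.1, the trace has a finite second moment however large the ratios are.

Suppose that the error at each state is averaged over the controls of the target policy, so that $\omega=\rho$. The multiplier is then $\alpha/\big(1/\rho(j)+q(j)/\kappa\big)$, which lies between one half and one times

$$\alpha\min\{\rho(j),\ \kappa/q(j)\}.$$

The Retrace method of Munos, Stepleton, Harutyunyan, and Bellemare [MSH16] clips the ratios at 1 to control variance. Here a smooth form of clipping follows from optimality, and the Riccati equation sets its level.
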